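# The exact resolution limit of the fractional Calderón problem with a single measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which frequencies of a potential can be recovered from $N$ noisy point values of one exterior measurement in the fractional Calderón problem. For a ball observed from a concentric shell, the threshold is asymptotic to $(\log N)/(2\kappa)$. Here $\kappa$ is an explicit elliptic integral, independent of the dimension, the fractional order and the nonnegative exterior datum. This gives the exact asymptotic minimax risk over Sobolev balls in $L^2$ and $L^\infty$, including the constant, and one adaptive estimator attains it. We also show that posterior means from rescaled Gaussian priors miss this constant: they lose a fixed power of the sample size.

## 1. Introduction

Let $0<s<1$, let $\Omega\subset\mathbb R^d$ be a bounded domain with exterior $\Omega_e$, and fix $0\not\equiv\phi\in C_c^\infty(\Omega_e)$. For a bounded potential $f\ge0$, let $u_f$ solve
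$$((-\Delta)^s+f)u_f=0\ \text{ in }\Omega,\qquad u_f=\phi\ \text{ in }\Omega_e .$$
The single-measurement fractional Calderón problem asks for $f$ given
$$G(f):=(-\Delta)^su_f|_{\mathcal D},$$
where $\mathcal D\subset\Omega_e$ is open. Uniqueness was proved in [GRSU20], following [GSU20], and logarithmic stability in [Rül21]. Exponential instability was shown in [RS18, BCR24]. A recent numerical method with a logarithmic error bound is given in [DRR26].

Kow, Nurminen and Railo [KNR25] introduced a statistical version in which $G(f)$ is observed with noise at $N$ random points. They showed that rescaled Gaussian priors give an error of order $(\log N)^{-\mu}$ for some $\mu>0$. For a ball surrounded by a shell, they also gave a logarithmic minimax lower bound.

A logarithmic rate does not change when $N$ is replaced by $N^{1/100}$. Even the optimal exponent therefore cannot tell whether a procedure wastes almost all of its observations. That information is in the leading constant, which suggests the following question.

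> Exactly which frequencies of $f$ do $N$ observations determine, and does the rescaled posterior recover all of them?

We answer this for the ball and the shell. The frequencies below $\lambda$ can be recovered at the cost of amplifying errors by $e^{(\kappa+o(1))\lambda}$, and the explicit constant $\kappa$ in (2.1) cannot be lowered. The exact minimax risk follows. The posterior mean of [KNR25] does no better than an optimal estimator that sees only $N^{1-2\tau}$ observations, where $N^{-\tau}$ is the scale of the prior.

Exact minimax constants are known for some linear severely ill-posed problems that can be diagonalized [GK01, BT08]. We know of no such result for a nonlinear Calderón-type problem. The closest analytic work concerns the Hilbert transform between two disjoint intervals. Katsevich and Tovbis [KT12] expressed the decay of its singular values through elliptic integrals, and Alaifari, Pierce and Steinerberger [APS16] deduced stability estimates with unspecified constants. Stability of low Fourier modes in other inverse potential problems is studied in [LTS26].

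As in [GRSU20], we use that the data depend linearly on the source $fu_f$. The constant $\kappa$ comes from a planar condenser, through the rational functions of Zolotarev's problem [Gon69]. Two difficulties remain. First, for $d\ge2$ the number of relevant spherical harmonics grows with $\lambda$, and we must show that none is harder to recover than the radial one. We do this by factoring a plane wave into many slower waves, each approximated with its own cluster of poles. Second, the known part of the potential acts on solutions that are exponentially large. We control it by subtracting a finite-rank term from the Green operator, in the spirit of the Taylor-subtracted kernels used in unique continuation [Saw84].

Section 2 states the results. Section 3 proves the deterministic theorem from two linear estimates, and Section 4 proves the statistical theorems. The linear estimates are proved in Appendix A.

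### Notations

We write $B_r$ for the ball of radius $r$ centered at $0$, and $\|\cdot\|_p$ for the $L^p$ norm on the natural domain. We set $\hat q(\xi)=\int e^{-i\xi\cdot y}q(y)\,dy$ and
$$\|q\|_{H^\beta}^2=(2\pi)^{-d}\int(1+|\xi|^2)^\beta|\hat q|^2\,d\xi .$$
The norm of $\dot H^\beta$ has the weight $|\xi|^{2\beta}$ instead. For a ball $B$, the space $H_0^m(B)$ is the closure of $C_c^\infty(B)$ in $H^m$, and $H^{-m}(B)$ is its dual. The Fourier projection onto $\{|\xi|\le\lambda\}$ is $S_\lambda$. The symbol $O(n^{-\infty})$ means $O(n^{-L})$ for every $L$.

## 2. Main results

Throughout, $d\ge1$, $0<s<1$, $0<r<1<r_1<r_2$, and
$$\Omega=B_1,\qquad \mathcal O=B_r,\qquad \mathcal D=\{r_1<|x|<r_2\}.$$
The datum $\phi\in C_c^\infty(\Omega_e)$ is nonnegative and nonzero. Neither $\phi$ nor the potentials need be radial. Define
$$\kappa=\kappa(r,r_1,r_2):=\int_r^{r_1}\frac{d\varrho}{\sqrt{(\varrho^2/r^2-1)(1-\varrho^2/r_1^2)(1-\varrho^2/r_2^2)}}. \tag{2.1}$$
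In terms of the complete elliptic integral of the first kind,
$$\kappa=\frac{rr_2}{\sqrt{r_2^2-r^2}}\,\mathbf K(k),\qquad k^2=\frac{1-r^2/r_1^2}{1-r^2/r_2^2}.$$

### 2.1. The statistical model

Fix $M_0>1$. For $\beta>d/2$ and $M>0$, let
$$\mathcal P=\{f\in L^\infty(\Omega):0\le f\le M_0,\ f=1\text{ in }\Omega\setminus\mathcal O\},$$
$$\mathcal F^\beta(M)=\{f\in\mathcal P:\|f-1\|_{H^\beta}\le M\},$$
where $f-1$ is extended by zero. Following [KNR25], we observe $(X_i,Y_i)_{i=1}^N$ with
$$Y_i=G(f)(X_i)+\sigma W_i .$$
The $X_i$ are uniform on $\mathcal D$, the $W_i$ are standard normal, all are independent, and $\sigma>0$ is fixed. We write $\mathbb P_f^N$ and $\mathbb E_f^N$ for the law of the data and its expectation.

### 2.2. The resolution limit

Call a real radial function $\psi$ *admissible* if $\hat\psi\in C_c^\infty(\{|\xi|>1\})$, and put $\psi_\lambda(y)=\lambda^{d/2-\beta}\psi(\lambda y)$.

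**Theorem 2.1.**

(i) *There is a nonincreasing function $\eta(\lambda)\to0$ such that, for all large $\lambda$ and all $f_1,f_2\in\mathcal P$,*
$$\|S_\lambda(f_1-f_2)\|_2\le\eta(\lambda)\|f_1-f_2\|_2+e^{(\kappa+\eta(\lambda))\lambda}\|G(f_1)-G(f_2)\|_2 .$$

(ii) *Let $\beta>d/2$ and let $\psi$ be admissible. For large $\lambda$ there are $f_\lambda\in\mathcal P$ with $\|G(f_\lambda)-G(1)\|_2\le e^{-\kappa\lambda}$ and*
$$\|f_\lambda-1-\psi_\lambda\|_{H^\beta}+\lambda^\beta\|f_\lambda-1-\psi_\lambda\|_2\to0 .$$

Part (i) assumes no smoothness. Part (ii), with $\hat\psi$ supported near the unit sphere, shows that $\kappa$ cannot be decreased in (i).

### 2.3. The exact minimax risk

For $p\in\{2,\infty\}$ define
$$\mathfrak r_p(N)=c_pM\Big(\frac{2\kappa}{\log N}\Big)^{\beta_p},$$
where
$$\beta_2=\beta,\qquad c_2=1,\qquad \beta_\infty=\beta-\frac d2,\qquad c_\infty=\Big(\frac{|\mathbb S^{d-1}|}{(2\pi)^d(2\beta-d)}\Big)^{1/2}.$$

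**Theorem 2.2.** *For $\beta>d/2$, $M>0$ and $p\in\{2,\infty\}$,*
$$\inf_{\tilde f}\sup_{f\in\mathcal F^\beta(M)}\mathbb E_f^N\|\tilde f-f\|_{L^p(\mathcal O)}=(1+o(1))\,\mathfrak r_p(N),$$
*where the infimum is over all estimators. One sequence of estimators, independent of $\beta$, $M$ and $p$, attains this risk in every case.*

In particular, accuracy $\varepsilon$ in $L^2$ takes $\exp\big((2\kappa+o(1))(M/\varepsilon)^{1/\beta}\big)$ observations. The lower bound of [KNR25] uses the shell $r_1=2$, $r_2=3$. With $r=1/2$ this gives $\kappa\approx1.557$, so the sample size grows asymptotically by a factor of about $22.5$ per unit of resolved frequency.

### 2.4. Results with rescaled Gaussian priors

Let $F'$ be a centered Gaussian element of $C(\overline{\mathcal O})$. Its law may depend on $N$, provided $\sup_N\mathbb E\|F'\|_\infty<\infty$. For $0<\tau<1/2$, let $\Pi_N$ be the law of $F=N^{-\tau}F'$. Let $\Phi:\mathbb R\to(0,M_0)$ be Lipschitz with $\Phi(0)=1$, and model the potential in $\mathcal O$ by $\Phi(F)$. Denote the posterior mean of $F$ by $\overline F_N$.

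**Theorem 2.3.** *For $\beta>d/2$, $M>0$ and $p\in\{2,\infty\}$,*
$$\liminf_{N\to\infty}\ \frac1{\mathfrak r_p(N)}\sup_{f\in\mathcal F^\beta(M)}\mathbb E_f^N\|\Phi(\overline F_N)-f\|_{L^p(\mathcal O)}\ \ge\ (1-2\tau)^{-\beta_p}>1 .$$

This covers the rescaled Gaussian and sieve priors of [KNR25]. There $\tau=d/(4\alpha+4+2d)$, with $\alpha$ the regularity of the prior. Their posterior means are thus no better than an optimal estimator based on $N^{(2\alpha+2)/(2\alpha+2+d)}$ observations. A similar dependence on the sample size times the prior variance appears in the linear model of [KVZ13].

### 2.5. Remarks on the scope of the results

The proofs use both the concentric geometry and the sign of $\phi$. The function $\eta$, which enters the tuning of the estimator, comes partly from a compactness argument and is not explicit. Theorem 2.3 is a lower bound, and we do not claim that the posterior mean attains it.

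## 3. Estimates for the fractional Schrödinger equation

### 3.1. Estimates for the forward problem

For $0\le V\in L^\infty(\Omega)$, let $v=A_Vw$ solve $((-\Delta)^s+V)v=w$ in $\Omega$ with $v=0$ in $\Omega_e$. Set
$$T_Vw=-(-\Delta)^sA_Vw|_{\mathcal D},\qquad A=A_0,\qquad K=T_0 .$$
We use the following standard facts.

- $A_V$ is compact and self-adjoint on $L^2(\Omega)$. It is bounded on $L^2$ and $L^\infty$ uniformly in $V$, and $A:L^\infty\to C^s(\mathbb R^d)$ is bounded [ROS14].
- For smooth $V$, the operator $A_V$ gains $2s$ Sobolev derivatives in the interior, by pseudodifferential ellipticity.
- $K$ is injective. Indeed, a function in $H^s(\mathbb R^d)$ that vanishes on an open set together with its fractional Laplacian is zero [GSU20, Theorem 1.2].
- $K^*$ is the Poisson operator of the ball, so by Riesz's formula (see [Buc16])
$$Kh(x)=c_{d,s}\int_\Omega\frac{(1-|y|^2)^s}{(|x|^2-1)^s\,|x-y|^d}\,h(y)\,dy. \tag{3.1}$$

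Let $u_0$ and $u_1$ be the solutions for the constant potentials $0$ and $1$. The definitions give $u_f=u_0-A(fu_f)$ and
$$G(f)=G(0)+K(fu_f)=G(1)+T_1((f-1)u_f). \tag{3.2}$$
Also $T_V=K(I-VA_V)$. Hence, for $\varphi\in L^2(\mathcal D)$, the function $U=T_V^*\varphi$ is bounded and satisfies
$$U+A(VU)=K^*\varphi. \tag{3.3}$$

**Lemma 3.1.**

(i) *The functions $u_f$, $f\in\mathcal P$, are uniformly bounded. On compact subsets of $\Omega$ they are uniformly Hölder continuous and uniformly bounded away from zero.*

(ii) *For $0<\varepsilon<1$ and $h\in L^2(\Omega)$,*
$$\|Ah\|_2\le\varepsilon\|h\|_2+C_\varepsilon\|Kh\|_2,\qquad \|Kh\|_\infty\le C_\varepsilon\|Kh\|_2^{1-\varepsilon}\|h\|_2^\varepsilon .$$

(iii) *For $f\in\mathcal P$, the function $G(f)-G(0)$ is within $Ce^{-ck}$ of a polynomial of degree at most $k$, uniformly on $\mathcal D$ and in $f$.*

**Proof.** (i) Comparison gives $u_{M_0}\le u_f\le\|\phi\|_\infty$, and $u_{M_0}>0$ in $\Omega$ by the strong maximum principle. Hölder continuity follows from $u_f=u_0-A(fu_f)$.

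(ii) If the first estimate failed, there would be unit vectors $h_j$ with $Kh_j\to0$ and $\|Ah_j\|_2\ge\varepsilon$. Injectivity forces $h_j\rightharpoonup0$, contradicting the compactness of $A$. The second estimate follows by interpolation, since $K:L^2(\Omega)\to H^m(\mathcal D)$ is bounded for every $m$.

(iii) In (3.1), the quadratics $|x|^2-1$ and $|x-y|^2$ stay in a compact subinterval of $(0,\infty)$. On such an interval every power function has exponentially convergent polynomial approximations. Now use (3.2). ∎

The next lemma turns sources into potentials.

**Lemma 3.2.** *For $w$ supported in $\overline{\mathcal O}$ with $\|w\|_\infty$ small, the potential*
$$f[w]:=1+\frac{w}{u_1-A_1w}$$
*belongs to $\mathcal P$, is Lipschitz in $w$ for the $L^\infty$ norm, and satisfies $G(f[w])=G(1)+T_1w$. If $w_j$ are supported in $\overline{\mathcal O}$, bounded in $H^\beta$ with $\beta>d/2$, and tend to $0$ in $L^2$, then*
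$$\|f[w_j]-1-w_j/u_1\|_{H^\beta}\to0 .$$

**Proof.** The function $u_1-A_1w$ is bounded away from zero on $\mathcal O$ and solves the exterior value problem with potential $f[w]$. This gives the first assertions.

For the last one, interpolation gives $\|w_j\|_\infty\to0$. Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $\mathcal O$. The functions $z_j=\chi A_1w_j/u_1$ are bounded in $H^{\beta+2s}$ and tend to $0$ in $L^2$, hence in the algebra $H^\beta$. Finally, $f[w_j]-1=(w_j/u_1)\sum_{i\ge0}z_j^i$. ∎

**Lemma 3.3.** *Let $B\Subset\Omega$ be a ball, $m\in\mathbb N$ and $w\in L^2(\Omega)$. Suppose that*
$$\Big|\int wT_V^*\varphi\Big|\le\varepsilon_1\|T_V^*\varphi\|_{H^{-m}(B)}+\varepsilon_2\|\varphi\|_2\qquad\text{for all }\varphi\in L^2(\mathcal D).$$
*Then some $w'\in H_0^m(B)$ satisfies $\|w'\|_{H^m}\le\varepsilon_1$ and $\|T_V(w-w')\|_2\le\varepsilon_2$.*

**Proof.** By Hahn–Banach, the functional $(T_V^*\varphi|_B,\varphi)\mapsto\int wT_V^*\varphi$ extends to $H^{-m}(B)\times L^2(\mathcal D)$ with the same bound. The pair $(w',w'')$ representing the extension satisfies $T_V(w-w')=w''$. ∎

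### 3.2. Stability and instability estimates for the inverse problem

For $0<a<1$ write $\kappa_a=\kappa(\sqrt a,r_1,r_2)$, which is continuous in $a$. The following two propositions are proved in Appendix A.

**Proposition 3.4.** *Let $\chi\in C_c^\infty(B_{\sqrt a})$ be radial and let $\kappa'>\kappa_a$. For large $\lambda$, uniformly over $h\in L^2(\Omega)$ with $h+Ah=0$ in $\Omega\setminus B_{\sqrt a}$,*
$$\sup_{|\xi|\le\lambda}|\widehat{\chi h}(\xi)|\le O(\lambda^{-\infty})\|h\|_2+e^{\kappa'\lambda}\|Kh\|_\infty .$$

**Proposition 3.5.** *Let $V\ge0$ be bounded, radial, and zero near $\overline{B_{\sqrt a}}$. Let $\psi$ be admissible with $\operatorname{supp}\hat\psi\subset\{|\xi|\ge\omega\}$, and let $0<\kappa'<\omega\kappa_a$. For large $\lambda$ there are real $w_\lambda$, supported in $\overline{B_{\sqrt a}}$, such that*
$$\|w_\lambda-\psi_\lambda\|_{H^\beta}\to0,\qquad \|T_Vw_\lambda\|_2\le e^{-\kappa'\lambda}.$$

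**Proof of Theorem 2.1(i).** Put
$$q=f_1-f_2,\qquad v=u_{f_1}-u_{f_2},\qquad h=f_1u_{f_1}-f_2u_{f_2}=qu_{f_1}+f_2v .$$
Then $v=-Ah=-A_{f_2}(qu_{f_1})$, so $\|h\|_2\le C\|q\|_2$. By (3.2), $Kh=G(f_1)-G(f_2)$. In particular, $G$ is $L^2$-Lipschitz on $\mathcal P$. Outside $\mathcal O$ we have $h=v=-Ah$.

Fix a small $\varepsilon>0$. Choose $a>r^2$ and $\kappa_a<\kappa'<\kappa+\varepsilon$, and take $\chi$ as in Proposition 3.4 with $0\le\chi\le1$ and $\chi=1$ on $\mathcal O$. For large $\lambda$, Lemma 3.1(ii) and Young's inequality give
$$\|Kh\|_\infty\le e^{\varepsilon\lambda}\|Kh\|_2+e^{-2\kappa'\lambda}\|h\|_2,\qquad \|v\|_2\le\varepsilon\|h\|_2+C_\varepsilon\|Kh\|_2 .$$
Since $qu_{f_1}=\chi h-\chi f_2v$, Proposition 3.4 yields
$$\|S_\lambda(qu_{f_1})\|_2\le C\varepsilon\|q\|_2+e^{(\kappa+2\varepsilon)\lambda}\|Kh\|_2 \tag{3.4}$$
for large $\lambda$, with $C$ independent of $\varepsilon$.

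It remains to divide by $u_{f_1}$. Multiply $1/u_{f_1}$ by a fixed cutoff and convolve with a band-limited approximate identity. By Lemma 3.1(i), this gives a function $b$ with $\|b\|_\infty\le C$ and $|1-bu_{f_1}|\le\varepsilon$ on $\mathcal O$. Its spectrum lies in a ball of radius $L_\varepsilon$, independent of $f_1$. Since $S_\lambda(bqu_{f_1})=S_\lambda\big(b\,S_{\lambda+L_\varepsilon}(qu_{f_1})\big)$,
$$\|S_\lambda q\|_2\le\varepsilon\|q\|_2+C\|S_{\lambda+L_\varepsilon}(qu_{f_1})\|_2 .$$
Together with (3.4), this proves the claim with $C\varepsilon$ in place of $\eta(\lambda)$, for all $\lambda\ge\lambda(\varepsilon)$. Now let $\varepsilon$ decrease to zero sufficiently slowly as $\lambda\to\infty$. ∎

**Proof of Theorem 2.1(ii).** Choose $\omega>1$ with $\operatorname{supp}\hat\psi\subset\{|\xi|\ge\omega\}$. Then choose $a<r^2$ and $\kappa'$ with $\kappa<\kappa'<\omega\kappa_a$. Let $V\ge0$ be smooth and radial, zero near $\overline{B_{\sqrt a}}$ and equal to $1$ outside $\mathcal O$. With $w_\lambda$ from Proposition 3.5, set
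$$\tilde w_\lambda=u_1(0)\big(w_\lambda+(1-V)A_Vw_\lambda\big),\qquad f_\lambda=f[\tilde w_\lambda]. \tag{3.5}$$
We have $A_1\tilde w_\lambda=u_1(0)A_Vw_\lambda$, so $\|T_1\tilde w_\lambda\|_2\le e^{-\kappa\lambda}$ for large $\lambda$.

The $w_\lambda$ are bounded in $H^\beta$ and tend to $0$ in $L^2$. Interior regularity and interpolation therefore give $(1-V)A_Vw_\lambda\to0$ in $H^\beta$. Moreover $\|y_i\psi_\lambda\|_{H^\beta}=O(1/\lambda)$, and $u_1(0)/u_1$ is smooth in $\Omega$ and equals $1$ at the origin. Lemma 3.2 now gives the bound on the data, and shows that $z_\lambda=f_\lambda-1-\psi_\lambda$ tends to $0$ in $H^\beta$.

Consequently $\|(I-S_{\lambda/2})z_\lambda\|_2=o(\lambda^{-\beta})$. Since $S_{\lambda/2}\psi_\lambda=0$, part (i) gives
$$\|S_{\lambda/2}z_\lambda\|_2\le o(1)\big(\|z_\lambda\|_2+\lambda^{-\beta}\|\psi\|_2\big)+e^{-c\lambda}.$$
Hence $\|z_\lambda\|_2=o(\lambda^{-\beta})$. ∎

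## 4. Statistical conclusions

By interpolation, the potentials of Theorem 2.1(ii) satisfy
$$\|f_\lambda-1-\psi_\lambda\|_p=o(\lambda^{-\beta_p}),\qquad \|\psi_\lambda\|_p=\lambda^{-\beta_p}\|\psi\|_p,\qquad \|f_\lambda-1\|_{H^\beta}\to\|\psi\|_{\dot H^\beta}. \tag{4.1}$$
Plancherel's theorem and the Cauchy–Schwarz inequality give
$$\|(I-S_\lambda)q\|_p\le c_p\lambda^{-\beta_p}\|q\|_{\dot H^\beta}. \tag{4.2}$$
The constant is sharp on admissible functions:
$$\sup\{\|\psi\|_p:\psi\text{ admissible},\ \|\psi\|_{\dot H^\beta}<M\}=c_pM. \tag{4.3}$$
For $p=2$, concentrate $\hat\psi$ near the unit sphere. For $p=\infty$, let $\hat\psi$ approximate a multiple of $|\xi|^{-2\beta}\mathbf 1_{|\xi|>1}$.

### 4.1. Minimax optimality

**Proof of Theorem 2.2.** *Lower bound.* Fix $\varepsilon>0$ and an admissible $\psi$ with $\|\psi\|_{\dot H^\beta}<M$. Put $\lambda=(1+\varepsilon)(\log N)/(2\kappa)$, and let $f_\pm$ be the potentials of Theorem 2.1(ii) for $\pm\psi$. They belong to $\mathcal F^\beta(M)$ for large $N$, and
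$$\mathrm{KL}(\mathbb P_{f_+}^N,\mathbb P_{f_-}^N)=\frac N{2\sigma^2|\mathcal D|}\|G(f_+)-G(f_-)\|_2^2=O(N^{-\varepsilon}).$$
Thus the total variation distance tends to zero. By the triangle inequality and (4.1), every estimator satisfies
$$\max_\pm\mathbb E_{f_\pm}^N\|\tilde f-f_\pm\|_{L^p(\mathcal O)}\ge\frac{1-o(1)}2\|f_+-f_-\|_p=(\|\psi\|_p+o(1))\lambda^{-\beta_p}.$$
Use (4.3) and let $\varepsilon\to0$.

*Upper bound.* Let $(e_j)$ be an orthonormal basis, in $L^2(\mathcal D,dx/|\mathcal D|)$, of the polynomials of degree at most $(\log N)^2$. Define
$$G_N=G(0)+\sum_je_j\,\frac1N\sum_{i=1}^N\big(Y_i-G(0)(X_i)\big)e_j(X_i).$$
Each coefficient has variance $O(1/N)$. By Lemma 3.1(iii),
$$\mathbb E_f^N\|G_N-G(f)\|_2^2\le C(\log N)^{2d}/N$$
uniformly on $\mathcal P$. Put $\varepsilon_N=N^{-1/2}e^{\sqrt{\log N}}$. The event $\mathcal E=\{\|G_N-G(f)\|_2\le\varepsilon_N\}$ then has probability $1-O((\log N)^{-\infty})$.

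Set
$$\lambda_N=\frac{\frac12\log N-2\sqrt{\log N}}{\kappa+\eta(\sqrt{\log N})}\sim\frac{\log N}{2\kappa},\qquad \mathfrak b(f)=\|(I-S_{\lambda_N})(f-1)\|_2 .$$
Fix an $L^2$-dense sequence in $\mathcal P$. Among its members $f'$ with $\|G(f')-G_N\|_2<2\varepsilon_N$, let $f_N^\circ$ be the first that minimizes $\mathfrak b$ to within $1/N$. If there are no such members, let $f_N^\circ=1$. Our estimator is
$$\tilde f_N=1+S_{\lambda_N}(f_N^\circ-1).$$

On $\mathcal E$, density and the continuity of $G$ give $\mathfrak b(f_N^\circ)\le\mathfrak b(f)+1/N$. For $q=f_N^\circ-f$, Theorem 2.1(i) yields
$$\|S_{\lambda_N}q\|_2\le\eta(\lambda_N)\big(\|S_{\lambda_N}q\|_2+2\mathfrak b(f)+1/N\big)+3e^{-\sqrt{\log N}} .$$
By (4.2), $\|S_{\lambda_N}q\|_2=o(\lambda_N^{-\beta})$ uniformly on $\mathcal F^\beta(M)$. Hence also $\|S_{\lambda_N}q\|_\infty=o(\lambda_N^{d/2-\beta})$. Since
$$\tilde f_N-f=S_{\lambda_N}q-(I-S_{\lambda_N})(f-1),$$
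estimate (4.2) bounds the loss on $\mathcal E$ by $(1+o(1))\mathfrak r_p(N)$. Off $\mathcal E$ the loss is $O(\lambda_N^{d/2})$, and its contribution to the risk is negligible. ∎

### 4.2. The cost of rescaling the prior

We construct a potential whose data are explained almost equally well by potentials very close to $1$. The last step is a comparison of prior masses, as in [Cas08].

**Proof of Theorem 2.3.** *Step 1: data that the prior favors.* By Lemma 3.1(iii), $G(\mathcal P)$ is covered by $\exp(C(\log N)^{d+1})$ balls of radius $N^{-1/2}$ in $L^2$. Also $\Pi_N(\|F\|_\infty\le CN^{-\tau})\ge1/2$. By the pigeonhole principle, there is $f_*\in\mathcal P$ with $\|f_*-1\|_\infty\le CN^{-\tau}$ and
$$\Pi_N\big(\|G(\Phi(F))-G(f_*)\|_2\le2N^{-1/2}\big)\ge\exp(-C(\log N)^{d+1}). \tag{4.4}$$

Let $w_*=(f_*-1)u_{f_*}$ and fix an integer $m\ge\beta$. By interior regularity, $T_1^*:L^2(\mathcal D)\to H^L(\mathcal O)$ is bounded for every $L$. Interpolating between $H^{-m}(\mathcal O)$ and $H^L(\mathcal O)$ with $L$ large, we get
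$$\Big|\int w_*T_1^*\varphi\Big|\le CN^{-\tau}\|T_1^*\varphi\|_{L^2(\mathcal O)}\le N^{-\tau/2}\|T_1^*\varphi\|_{H^{-m}(\mathcal O)}+N^{-1}\|\varphi\|_2$$
for large $N$. Lemma 3.3 gives $w'\in H_0^m(\mathcal O)$ with $\|w'\|_{H^m}\le N^{-\tau/2}$ and $\|T_1(w_*-w')\|_2\le1/N$.

*Step 2: the true potential.* Fix $0<\delta<\tau/2$ and an admissible $\psi$ with $\|\psi\|_{\dot H^\beta}<M$. Define $\lambda$ by
$$e^{-\kappa\lambda}=\epsilon_N:=N^{-1/2+\tau-2\delta},$$
and put $f_N=f[\tilde w_\lambda+w']$, with $\tilde w_\lambda$ from (3.5). Lemma 3.2 gives $\|f_N-f_\lambda\|_{H^\beta}\to0$ and $\|f_N-f_\lambda\|_\infty=O(N^{-\tau/2})$. Thus $f_N\in\mathcal F^\beta(M)$ for large $N$, and
$$\|f_N-1\|_p=(\|\psi\|_p+o(1))\lambda^{-\beta_p}. \tag{4.5}$$
By (3.2), $\|G(f_N)-G(f_*)\|_2\le2\epsilon_N$. So the prior mass of
$$\mathcal B=\{F:\|G(\Phi(F))-G(f_N)\|_2\le4\epsilon_N\}$$
obeys the lower bound in (4.4).

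*Step 3: the posterior.* Let $\mathcal L(F)=d\mathbb P^N_{\Phi(F)}/d\mathbb P^N_{f_N}$. For $F\in\mathcal B$ we have $\mathbb E_{f_N}^N|\log\mathcal L(F)|\le CN\epsilon_N^2=CN^{2\tau-4\delta}$. By the inequalities of Jensen and Markov,
$$\int\mathcal L\,d\Pi_N\ge\Pi_N(\mathcal B)\exp(-N^{2\tau-3\delta})$$
with probability tending to one. On the other hand, Fubini's theorem and Gaussian concentration give
$$\mathbb E_{f_N}^N\int_{\|F\|_\infty>N^{-\delta}}\|F\|_\infty\,\mathcal L\,d\Pi_N\le C\exp(-cN^{2\tau-2\delta}).$$
Hence $\|\overline F_N\|_\infty\le2N^{-\delta}$ with probability tending to one. By (4.5), the risk at $f_N$ is at least $(\|\psi\|_p+o(1))\lambda^{-\beta_p}$, where $\lambda=(1-2\tau+4\delta)(\log N)/(2\kappa)$. Use (4.3) and let $\delta\to0$. ∎

## Appendix A. Technical proofs

We work in the variable $t=|y|^2$. Fix $0<a<1$ and put
$$b_i=r_i^2,\qquad E=[0,a],\qquad J=(a,1),\qquad D=[b_1,b_2].$$
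The supremum norm on $E$ is $\|\cdot\|_E$. In this appendix, $p=5/(1-s)$.

### A.1. Rational functions and the constant $\kappa$

For $x\in D$, the Möbius map
$$\mathfrak m_x(t)=\frac{2(x-a)t}{a(x-t)}-1$$
sends $E$ increasingly onto $[-1,1]$ and sends $x$ to $\infty$. The Green function of $\overline{\mathbb C}\setminus E$ with pole $x$ is therefore
$$g(z,x)=\log\Big|\mathfrak m_x(z)+\sqrt{\mathfrak m_x(z)^2-1}\Big| .$$
For small complex $\zeta$, this gives
$$g(\zeta^2,x)=2\Big|\operatorname{Im}\arcsin\Big(\zeta\sqrt{\tfrac{x-a}{a(x-\zeta^2)}}\Big)\Big| .$$
Set $\gamma_a(x)=2\sqrt{1/a-1/x}$. Uniformly in $x\in D$, for $z$ near $E$ and $\zeta$ near $0$,
$$g(z,x)\le C\operatorname{dist}(z,E)^{1/2},\qquad g(\zeta^2,x)\le(\gamma_a(x)+C|\zeta|)\,|\operatorname{Im}\zeta|. \tag{A.1}$$

Let $W(z)=z(z-a)(z-b_1)(z-b_2)$, and let $d\mu=C_0|W|^{-1/2}dx$ be normalized to be a probability measure on $D$. Take the branch of $W^{1/2}$ that is holomorphic off $E\cup D$ and positive on $(a,b_1)$. Its boundary values on $E\cup D$ are imaginary. Hence
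$$\Psi(z)=\pi C_0\operatorname{Re}\int_a^zW^{-1/2}$$
is single-valued, continuous, and harmonic on $\overline{\mathbb C}\setminus(E\cup D)$. It equals $0$ on $E$ and
$$\Lambda:=\pi C_0\int_a^{b_1}W^{-1/2}$$
on $D$. The jump of its normal derivative across $D$ shows that $-\Delta\Psi=2\pi\mu$ off $E$. Thus
$$\int g(z,x)\,d\mu(x)=\Psi(z)=\Lambda\qquad(z\in D). \tag{A.2}$$
Next,
$$\bar\gamma:=\int\gamma_a\,d\mu=\frac{2C_0}{\sqrt a}\int_{b_1}^{b_2}\frac{dx}{x\sqrt{(x-b_1)(b_2-x)}}=\frac{2\pi C_0}{\sqrt{ab_1b_2}} .$$
The substitution $x=\varrho^2$ in the definition of $\Lambda$ now gives
$$\Lambda=\kappa_a\bar\gamma. \tag{A.3}$$

Define $x_1<\dots<x_n$ by $\mu([b_1,x_j])=(j-\frac12)/n$. The density of $\mu$ is bounded below, so $x_{j+1}-x_j\le C/n$. Put
$$Q(t)=\prod_{j=1}^n(x_j-t),\qquad \mathcal Q_n=\{P/Q:\deg P\le n\},\qquad g_n=\sum_{j=1}^ng(\cdot,x_j).$$

**Lemma A.1.**

(i) *Every $R\in\mathcal Q_n$ satisfies $|R|\le\|R\|_Ee^{g_n}$ and $\max_j|\operatorname{Res}_{x_j}R|\le e^{n\Lambda+o(n)}\|R\|_E$.*

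(ii) *There is a real $\rho_n\in\mathcal Q_n$ with $n$ zeros in $(0,a)$, such that $\|\rho_n\|_E=1$ and $|\rho_n|\ge\frac12e^{g_n}$ on $(a,\infty)$. Moreover $\inf_D|\rho_n|\ge e^{n\Lambda-o(n)}$.*

**Proof.** (i) The first bound is the maximum principle for $\log|R|-g_n$. It implies
$$|\operatorname{Res}_{x_j}R|\le C\|R\|_E\exp\sum_{i\ne j}g(x_j,x_i).$$
On $D\times D$, the function $g(z,x)$ is the sum of $\log\frac{b_2-b_1}{|z-x|}\ge0$ and a continuous function. The logarithmic term at $x_i$ is at most its $\mu$-average over the interval between $x_i$ and its neighbor toward $x_j$. These intervals have disjoint interiors and mass $1/n$. The continuous term gives a Riemann sum. By (A.2), the exponent is at most $n\Lambda+o(n)$.

(ii) Take the classical Chebyshev–Markov function $\rho_n=\cos\sum_j\arccos\mathfrak m_{x_j}$ (see [BE95]). It belongs to $\mathcal Q_n$ because $\sqrt{1-\mathfrak m_x^2}$ is a constant multiple of $\sqrt{t(a-t)}/(x-t)$. On $E$ its phase decreases from $n\pi$ to $0$, and on $(a,\infty)$ its modulus is $\cosh g_n$. Finally, truncate $g$ at a large height and use Riemann sums and (A.2). This gives $g_n\ge n\Lambda-o(n)$ uniformly on $D$. ∎

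### A.2. The Green operator on one spherical harmonic

Let $H$ be a real homogeneous harmonic polynomial of degree $\ell$, with mean square $1$ on the unit sphere. Put $\nu=d/2+\ell-1\ge-1/2$. We call $u$ the *profile* of $H(y)u(|y|^2)$. Since $p>4$, Hölder's inequality gives
$$\|H(y)u(|y|^2)\|_{L^2(\Omega)}\le C\|t^{\ell/2}u\|_{L^p(0,1)}. \tag{A.4}$$
For $x\in D$, the classical Poisson formula says that the mean of $H(y')|y'-y|^{-d}$ over the sphere $|y'|^2=x$ equals
$$x^{1-d/2}\,\frac{H(y)}{x-|y|^2}. \tag{A.5}$$
Combining this with (3.1), we obtain
$$\Big|\int_\Omega h(y)\frac{(1-|y|^2)^sH(y)}{x-|y|^2}\,dy\Big|\le Cx^{\ell/2}\|Kh\|_\infty . \tag{A.6}$$

On $(0,1)$ consider the fractional integrals
$$I_+u(t)=\frac1{\Gamma(s)}\int_0^t(t-x)^{s-1}u(x)\,dx,\qquad I_-u(t)=\frac1{\Gamma(s)}\int_t^1(x-t)^{s-1}u(x)\,dx .$$
Functions on $J$ are extended by zero to $(0,1)$. Define
$$Z_\nu u=4^{-s}I_+\big[t^{-\nu-s}I_+[t^\nu u]\big],$$
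$$\mathcal C\theta(t)=\cos(\pi s)\,\theta(t)+\frac{\sin\pi s}\pi(1-t)^s\,\mathrm{p.v.}\!\int_J\frac{\theta(x)\,dx}{(1-x)^s(x-t)} .$$
The operator $\mathcal C:L^p(J)\to L^p(0,1)$ is bounded, because the Hilbert transform is bounded on $L^p(|1-t|^{sp}dt)$ when $-1<sp<p-1$.

**Lemma A.2.** *Let $\rho\in\mathcal Q_n$ be real, with no zeros on $[a,1]$ and with $\rho'/\rho\ge k\ge1$ there. For $u\in L^p(J)$ put $\theta=\rho^{-1}Z_\nu u$ on $J$. Then $\theta$ vanishes to the left of $\operatorname{supp}u$, and*
$$\|\theta\|_{L^p(J)}\le Ck^{-2s}\|u/\rho\|_{L^p(J)}. \tag{A.7}$$
*The function $A[H(y)u(|y|^2)]$ has profile*
$$\rho\,\mathcal C\theta+(1-t)^s\sum_{j=1}^n\frac{e_j\operatorname{Res}_{x_j}\rho}{x_j-t},\qquad |e_j|\le C\|\theta\|_{L^p(J)}. \tag{A.8}$$
*The constants do not depend on $\ell$, $n$, $k$ or $\rho$.*

**Proof.** For $a<t'<t<1$, the kernel of $Z_\nu$ is
$$\frac{4^{-s}}{\Gamma(s)^2}\int_{t'}^t(t-x)^{s-1}(x-t')^{s-1}(t'/x)^\nu x^{-s}\,dx\le C(t-t')^{2s-1},$$
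uniformly in $\nu\ge-1/2$. It vanishes for $t<t'$. Since $|\rho(t')/\rho(t)|\le e^{-k(t-t')}$, Young's inequality gives (A.7).

Let $j_m^{\alpha,\alpha'}(t)=P_m^{(\alpha,\alpha')}(2t-1)$ denote the Jacobi polynomials. By [DKK17, Theorem 3], $A$ maps the profile $j_m^{s,\nu}$ to
$$\frac{m!\,\Gamma(m+\nu+1)}{4^s\,\Gamma(m+s+1)\Gamma(m+\nu+s+1)}\,(1-t)^sj_m^{s,\nu}.$$
Termwise integration of the hypergeometric series gives Bateman's formulas
$$I_+[t^\nu j_m^{s,\nu}]=\frac{\Gamma(m+\nu+1)}{\Gamma(m+\nu+s+1)}\,t^{\nu+s}j_m^{0,\nu+s},\qquad I_-j_m^{0,\nu+s}=\frac{m!}{\Gamma(m+s+1)}(1-t)^sj_m^{s,\nu}.$$
Hence $A$ acts on polynomial profiles as
$$u\mapsto4^{-s}I_-\big[t^{-\nu-s}I_+[t^\nu u]\big].$$
By density and (A.4), this extends to continuous profiles and then to $L^p(J)$.

Next we use the classical relation $I_-=\mathcal CI_+$ on $L^p(J)$ (see [SKM93, §11]). To verify it, start from Cauchy's formula
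$$(t'-z)^{s-1}(1-z)^{-s}=\frac{\sin\pi s}\pi\int_{t'}^1\frac{(x-t')^{s-1}}{(1-x)^s(x-z)}\,dx,\qquad\operatorname{Im}z>0 .$$
Integrate in $t'$ against a real test function, let $z\to t+i0$, and take real parts.

The profile in question is therefore $\mathcal CZ_\nu u=\mathcal C(\rho\theta)$. Commute $\rho$ with $\mathcal C$ using
$$\frac{\rho(x)-\rho(t)}{x-t}=-\sum_j\frac{\operatorname{Res}_{x_j}\rho}{(x_j-x)(x_j-t)}. \tag{A.9}$$
This gives (A.8) with
$$e_j=-\frac{\sin\pi s}\pi\int_J\frac{\theta(x)\,dx}{(1-x)^s(x_j-x)} .$$
Hölder's inequality bounds $e_j$, since $x_j\ge b_1>1$ and $p>1/(1-s)$. ∎

### A.3. Proof of Proposition 3.4

Fix $\vartheta\in(0,1)$ with $\kappa_a<\vartheta^2\kappa'$. Let $n=k^2$ be the least square with $\lambda\le\vartheta^2\bar\gamma n$. By (A.3), any factor $e^{n\Lambda+o(n)}$ is at most $e^{\kappa'\lambda}$ for large $\lambda$.

Split the poles $x_j$ into $k$ consecutive clusters of $k$ poles each. Write $Q=Q_1Q_2$, where $Q_2$ corresponds to the last cluster, and put $n_1=\deg Q_1=n-k$. Choose $a'\in(a,1)$ with $\int\gamma_{a'}\,d\mu>\vartheta\bar\gamma$. All estimates below are uniform in $|\xi|\le\lambda$.

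*Step 1: approximation of a plane wave.* We construct a polynomial $P$ on $\mathbb R^d$, of degree at most $2n_1-1$, such that
$$\frac{P(y)}{Q_1(|y|^2)}=\frac{\chi(y)e^{-i\xi\cdot y}}{(1-|y|^2)^s}+O(n^{-\infty})\qquad\text{for }|y|^2\le a'. \tag{A.10}$$

For each of the first $k-1$ clusters $I$, pick a pole $x_I$ in it, and let $Q_I$ be the corresponding factor of $Q$. For large $k$ we have $\sum_I\vartheta k\gamma_{a'}(x_I)\ge\vartheta^2\bar\gamma n$. We may therefore write $\xi=\sum_I\xi_I$ with $|\xi_I|\le\vartheta k\gamma_{a'}(x_I)$.

Fix $I$, write $x=x_I$ and $\alpha=\sqrt{a'/(x-a')}$, and change variables by
$$y(z)=\frac{\sqrt x\,\alpha z}{\sqrt{1+\alpha^2|z|^2}},\qquad z=\frac y{\alpha\sqrt{x-|y|^2}} .$$
The map $y(z)$ is odd and sends the unit ball onto $B_{\sqrt{a'}}$. Its Lipschitz constant is $\sqrt x\,\alpha=2/\gamma_{a'}(x)$. Hence the phase $\xi_I\cdot y(z)$ has gradient at most $2\vartheta k$.

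Within a cluster, $|x_j-x|\le C/k$. Consequently
$$b_I(z):=\frac{Q_I(|y|^2)}{(x-|y|^2)^{k-1}}=(x-|y|^2)\prod_{j\in I}\Big(1+\frac{x_j-x}{x-|y|^2}\Big)$$
is bounded below on $|z|\le2$, and each of its derivatives is bounded there, uniformly in $I$ and large $k$.

Let $\chi_I=\chi(y)(1-|y|^2)^{-s}$ for the first cluster and $\chi_I=1$ for the others. Multiply the even function $\chi_Ib_I\cos(\xi_I\cdot y(z))$ by a fixed cutoff that equals $1$ for $|z|\le1$ and is supported in $|z|<2$. Its Fourier transform in $z$ is bounded. By nonstationary phase, it has $L^1$ norm $O(k^{-\infty})$ on $\{|\xi'|\ge(1+\vartheta)k\}$.

For $|\xi'|\le(1+\vartheta)k$, truncate the Chebyshev series of $e^{i\xi'\cdot z}$, in the variable $\xi'\cdot z/|\xi'|$, at degree $2k-2$. By Bernstein's ellipse estimate, the error on the unit ball is at most
$$C_\varepsilon\exp\big((1+\vartheta)k\sinh\varepsilon-(2k-2)\varepsilon\big).$$
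This is exponentially small for a small fixed $\varepsilon$. Fourier inversion and symmetrization now give an even polynomial in $z$, of degree at most $2k-2$, that approximates our function on the unit ball to within $O(k^{-\infty})$.

Such a polynomial has the form $P_I(y)/(x-|y|^2)^{k-1}$ with $\deg P_I\le2k-2$. Dividing by $b_I$, we find
$$\chi_I\cos(\xi_I\cdot y)=\frac{P_I(y)}{Q_I(|y|^2)}+O(k^{-\infty})\qquad\text{for }|y|^2\le a'.$$
Since $\sin(\xi_I\cdot y)=(\xi_I\cdot y)\int_0^1\cos(t\,\xi_I\cdot y)\,dt$, the same holds for $\chi_Ie^{-i\xi_I\cdot y}$, with a numerator of degree at most $2k-1$. Multiplying the $k-1$ approximations proves (A.10).

*Step 2: a weight for each harmonic.* Expand in orthonormal spherical harmonics:
$$\frac{P(y)}{Q_1(|y|^2)}=\sum_HH(y)R_H(|y|^2),\qquad R_H=\frac{P_H}{Q_1},\qquad \deg P_H\le m_\ell:=\Big\lfloor\frac{2n_1-1-\ell}2\Big\rfloor .$$
There are $O(n^d)$ terms. By (A.10), $t^{\ell/2}|R_H|$ is bounded on $E$ and is $O(n^{-\infty})$ on $[a,a']$.

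Let $P_*$ be the Chebyshev polynomial of degree $m_\ell$ for the weight $t^{\ell/2}/Q_1$ on $E$. Normalize it to have positive leading coefficient and weighted norm $1$. By the alternation theorem, $t^{\ell/2}P_*/Q_1$ takes the values $\pm1$ alternately at $m_\ell+1$ points of $E$. So all zeros of $P_*$ lie in $(0,a)$. The weighted polynomial increases to the right of the last alternation point, and is therefore at least $1$ on $[a,1]$. Lagrange interpolation at the alternation points gives $|P_H|\le CP_*$ on $[a,1]$.

Define
$$\rho(t)=\frac{P_*(t)}{Q_1(t)}\cdot\frac{t^kQ_2(a)}{a^kQ_2(t)} .$$
On $E$ we have $t^{\ell/2}|\rho|\le1$. On $[a,1]$ we have $t^{\ell/2}\rho\ge1$ and $\rho'/\rho\ge k$. Furthermore,
$$\sup_J|R_H/\rho|=O(n^{-\infty}). \tag{A.11}$$
On $[a,a']$ this follows from the smallness of $t^{\ell/2}R_H$, and on $[a',1]$ the ratio is at most $C(a/a')^k$.

Since $m_\ell+\lceil\ell/2\rceil\le n_1$, both $t^{\lceil\ell/2\rceil}R_H$ and $t^{\lceil\ell/2\rceil}\rho$ belong to $\mathcal Q_n$. They are bounded on $E$, so Lemma A.1(i) gives
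$$x_j^{\ell/2}\big(|\operatorname{Res}_{x_j}R_H|+|\operatorname{Res}_{x_j}\rho|\big)\le e^{n\Lambda+o(n)}. \tag{A.12}$$

*Step 3: correction for the known potential.* We solve
$$u+\rho\,\mathcal C\theta=(1-t)^sR_H\quad\text{on }(0,1),\qquad \theta=\rho^{-1}Z_\nu(u\mathbf 1_J).$$
On $J$ this is an equation for $u/\rho\in L^p(J)$. By (A.7), a Neumann series solves it for large $k$, uniformly in $H$. The equation then defines $u$ on $E$. By (A.11), $\|\theta\|_p=O(n^{-\infty})$.

Put $U_H(y)=H(y)u(|y|^2)$ and $U=\sum_HU_H$. From (A.4), (A.10) and the bound $t^{\ell/2}|\rho|\le1$ on $E$, we get
$$\|U-\chi e^{-i\xi\cdot y}\|_{L^2(B_{\sqrt a})}=O(n^{-\infty}). \tag{A.13}$$
Let $V=\mathbf 1_{\Omega\setminus B_{\sqrt a}}$. Since $R_H$ vanishes at infinity, (A.8) and (A.12) show that
$$U_H+A(VU_H)=(1-|y|^2)^sH(y)\sum_j\frac{c_{H,j}}{x_j-|y|^2},\qquad x_j^{\ell/2}|c_{H,j}|\le e^{n\Lambda+o(n)} .$$
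The hypothesis on $h$ says that $h+VAh=h\mathbf 1_{B_{\sqrt a}}$. By the symmetry of $A$ and (A.6),
$$\Big|\int_{B_{\sqrt a}}hU\Big|=\Big|\int_\Omega h\,\big(U+A(VU)\big)\Big|\le e^{n\Lambda+o(n)}\|Kh\|_\infty .$$
Together with (A.13), this proves the proposition. ∎

### A.4. Proof of Proposition 3.5

Choose $a'\in(a,1)$ such that $V=0$ for $|y|^2\le a'$. Choose $\vartheta\in(0,1)$ with $\kappa'<\vartheta\omega\kappa_a$. Set $n=\lfloor\vartheta\omega\lambda/\bar\gamma\rfloor$, and let $\rho=\rho_n$ be the function of Lemma A.1(ii). Its zeros lie in $(0,a)$ and its poles lie in $D$, so $\rho'/\rho\ge n$ on $[a,1]$.

*Step 1: growth of radial solutions.* Let $\varphi\in L^2(\mathcal D)$ be radial, and write $U=T_V^*\varphi=u(|y|^2)$. By (A.5), $K^*\varphi$ has profile
$$(1-t)^s\int_D\frac{\tilde\varphi(x)}{x-t}\,dx,\qquad\text{with }\|\tilde\varphi\|_{L^1(D)}\le C\|\varphi\|_2 .$$
Put $\epsilon=e^{-\kappa'\lambda}\|\varphi\|_2$. Lemma A.1(ii) and (A.3) give $\|\tilde\varphi/\rho\|_{L^1(D)}\le\epsilon$ for large $\lambda$.

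By (A.9), the difference $\frac1{x-t}-\frac{\rho(t)}{\rho(x)(x-t)}$ belongs to $\mathcal Q_n$ as a function of $t$. Its coefficients are bounded in $x\in D$, because $\rho$ has a pole at every $x_j$ and no zero on $D$. Hence (3.3) and Lemma A.2 with $H=1$ give
$$u=(1-t)^s\Big(R+\rho\int_D\frac{\tilde\varphi(x)\,dx}{\rho(x)(x-t)}\Big)-\rho\,\mathcal C\theta,\qquad \theta=\rho^{-1}Z_\nu(Vu), \tag{A.14}$$
for some $R\in\mathcal Q_n$.

On $J$ we have $|R/\rho|\le2\|R\|_E$ by Lemma A.1. Divide (A.14) by $\rho$, use (A.7), and absorb the last term. This yields
$$\|\theta\|_p\le Cn^{-2s}(\|R\|_E+\epsilon).$$
Since $\theta$ is supported in $[a',1]$, formula (A.14) extends $u$ holomorphically to a fixed complex neighborhood of $E$. There
$$u=(1-z)^s(R+\rho\,\Xi),\qquad |\Xi|\le C\epsilon+Cn^{-2s}\|R\|_E .$$
Restricting to $E$ and absorbing again, we get $\|R\|_E\le C\mathcal M$, where $\mathcal M:=\|u\|_E+\epsilon$. By Lemma A.1(i),
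$$|u(z)|\le C\mathcal M\,e^{g_n(z)} \tag{A.15}$$
on this neighborhood.

*Step 2: passage to a weak norm.* By (A.1), $g_n$ is bounded within distance $n^{-2}$ of $E$. Cauchy's estimate and (A.15) give $|\nabla U|\le Cn^2\mathcal M$ on $B_{\sqrt a}$. Fix an integer $m\ge\beta$. Test $U$ against a nonnegative bump of mass $1$ and radius $cn^{-2}$, placed inside $B_{\sqrt a}$ next to a point where $|U|$ attains its maximum on $\overline{B_{\sqrt a}}$. For small $c$ we obtain
$$\mathcal M\le Cn^{2m+d}\|U\|_{H^{-m}(B_{\sqrt a})}+C\epsilon. \tag{A.16}$$

*Step 3: high frequencies near the origin.* If $y,y'\in\mathbb R^d$ and $\zeta^2=(y+iy')\cdot(y+iy')$, then
$$2(\operatorname{Im}\zeta)^2=|\zeta^2|-\operatorname{Re}\zeta^2\le2|y'|^2 .$$
Also $\frac1n\sum_j\gamma_a(x_j)\to\bar\gamma$. By (A.1) and (A.15), there is a fixed $\delta_0\in(0,\sqrt a)$ such that
$$|U(y+iy')|\le C\mathcal M\exp\Big(\frac{1+\vartheta}2\,\omega\lambda|y'|\Big)\qquad\text{for }|y|,|y'|\le\delta_0 .$$

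Take a radial $\chi_0\in C_c^\infty(B_{\delta_0})$ equal to $1$ near $0$. Let $|\xi|\ge\omega\lambda$, and rotate so that $\xi$ points along the first coordinate axis. For $L\in\mathbb N$, extend $\chi_0$ to complex first coordinate $y_1+it$, $t\ge0$, by $\sum_{j\le L}(it\partial_1)^j\chi_0/j!$ times a cutoff in $t$. The $\bar\partial$-derivative of this extension is $O(t^L)$. Stokes' theorem gives
$$\Big|\int\chi_0Ue^{i\xi\cdot y}\,dy\Big|\le C_L\mathcal M\int_0^\infty t^Le^{-(1-\vartheta)\omega\lambda t/2}\,dt=O(\lambda^{-L-1})\,\mathcal M .$$
The spectrum of $\psi_\lambda$ lies in $\{|\xi|\ge\omega\lambda\}$. Taking $L$ large and using (A.16), we conclude that, for large $\lambda$,
$$\Big|\int\chi_0\psi_\lambda\,T_V^*\varphi\Big|\le\lambda^{-1}\|T_V^*\varphi\|_{H^{-m}(B_{\sqrt a})}+e^{-\kappa'\lambda}\|\varphi\|_2 .$$

This also holds for nonradial $\varphi$, since averaging over the orthogonal group preserves the left side and does not increase the right side. Lemma 3.3 provides $w'\in H_0^m(B_{\sqrt a})$ with $\|w'\|_{H^m}\le1/\lambda$ and $\|T_V(\chi_0\psi_\lambda-w')\|_2\le e^{-\kappa'\lambda}$. Since $\|(1-\chi_0)\psi_\lambda\|_{H^\beta}\to0$, the function $w_\lambda=\chi_0\psi_\lambda-w'$ has the required properties. ∎
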